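# How much channel uncertainty keeps the SDP relaxation of robust MISO beamforming tight? The exact order for well-conditioned nominal problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study power minimization in a $K$-user multi-input single-output downlink whose signal-to-interference-plus-noise ratio targets must be met for all channels in balls around the channel estimates. The small-error conditions of Song et al. and of Ma et al. guarantee that the semidefinite relaxation of this problem is tight, but both require a common relative error radius to be below $K^{-1/2}$. Assuming that the error-free problem is feasible, we prove tightness for all relative radii up to
$$\max\Big\{\frac{1}{3s\,n^{1/4}},\ \frac{1}{6s^{5/2}\kappa}\Big\}.$$
Here $n$ is the rank of the estimated channel matrix, $\kappa$ is the near-far ratio, and $s$ is a noise-independent condition number of the error-free problem. There may be more users than antennas. For every fixed bound $\bar s>1$ on $s$, explicit counterexamples show that the dependence on $n$ and $\kappa$ is optimal up to a constant factor. We also give a convex test that contains both earlier conditions, and show that the constant in the condition of Song et al. cannot be increased.

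## Introduction

In a multi-input single-output (MISO) downlink, a base station with $M$ antennas serves $K$ single-antenna users at once. A standard design goal is to give each user a prescribed signal-to-interference-plus-noise ratio (SINR) with the least total power. With exact channel knowledge, this problem has a convex reformulation and is closely tied to a virtual uplink [1,2].

In practice the base station has only channel estimates. Their errors are treated either statistically, for instance through outage constraints [3], or in the worst-case sense, which is our setting. The worst-case problem is nonconvex. It has been approached by convex restrictions [4–6] and by a semidefinite programming (SDP) relaxation [7]. The relaxation solves the problem exactly when its solution has rank one, and in simulations this nearly always happens.

Song, Shi, Sanjabi, Sun and Luo [8] explained this for small errors. Let $\tilde h_k,\epsilon_k,\gamma_k,\sigma_k^2$ be the channel estimate, error radius, SINR target and noise power of user $k$. Suppose the relaxation is feasible at radii $\bar\epsilon$, with optimal value $V(\bar\epsilon)$. Their main theorem states that it is tight whenever $\epsilon\le\bar\epsilon$ and
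$$\epsilon_k^2<\gamma_k\sigma_k^2/V(\bar\epsilon)\quad\text{for all }k. \tag{1}$$
They asked whether this bound can be improved. A multicell counterpart appears in [9], and a max-min interpretation of the relaxation in [10]. The closest later result is that of Ma, Pan, So and Chang [11]. They proved that a feasible relaxation is tight if
$$d_k^2/\epsilon_k^2>1+K+(K-1/K)\gamma_k\quad\text{for all }k, \tag{2}$$
where $d_k$ is the distance from $\tilde h_k$ to the span of the other estimates.

Both conditions deteriorate as users are added. Write $\rho_k=\epsilon_k/\|\tilde h_k\|$. Since $V(\bar\epsilon)\ge\sum_k\gamma_k\sigma_k^2/\|\tilde h_k\|^2$ and $d_k\le\|\tilde h_k\|$, each of (1) and (2) implies
$$\rho_1^2+\dots+\rho_K^2<1. \tag{3}$$
In addition, (2) never holds when $K>M$.

In this article we determine the correct order of the admissible radius when the error-free problem is feasible and its condition number $s$, defined in (6), is bounded. Theorem 1 gives two radii. The first has order $n^{-1/4}$, where $n\le\min\{M,K\}$, and holds for all noise powers. The second has order $1/\kappa$ and has no further dependence on $K$ or $M$. For bounded $s$, the gain over (3) is therefore at least of order $K^{1/4}$, and it is of order $K^{1/2}$ if $\kappa$ is also bounded. The main new step is a dimension-free bound on the spectral norm of the optimal transmit covariance, whereas (1) uses its trace.

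Theorem 3 shows that the larger of the two radii has the optimal order. Its counterexamples use SINR targets of at most $1/2$, and we do not claim that our powers of $s$ are optimal. For small $K$ or large $s$, our closed-form radii can be smaller than the earlier ones. Theorem 2 covers this case with a test that succeeds whenever (1) or (2) does.

The next two sections set up the problem and its relaxation. Section "Main results" proves the tightness theorems, and Section "Special cases: bounded load and independent channels" bounds $s$. Section "Counterexamples" establishes optimality. Three proofs are deferred to the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $(\cdot)^H$ is the conjugate transpose, and $\succeq$ is the semidefinite order. Inequalities between vectors are entrywise. The $j$th coordinate vector is $u_j$, and $J_j=u_ju_j^H$.

## System model and problem formulation

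User $k$ is served by a beamformer $g_k\in\mathbb C^M$, and its channel lies in $\mathcal U_k=\{h:\|h-\tilde h_k\|\le\epsilon_k\}$. We assume $\tilde h_k\ne0$ and $\epsilon_k,\gamma_k,\sigma_k>0$. The robust problem is
$$\min\ \sum_k\|g_k\|^2\quad\text{s.t.}\quad\frac{|h^Hg_k|^2}{\sum_{j\ne k}|h^Hg_j|^2+\sigma_k^2}\ge\gamma_k\quad\forall h\in\mathcal U_k,\ \forall k. \tag{$P_R$}$$
The nominal problem $(P_{NR})$ is obtained by replacing $\mathcal U_k$ with $\{\tilde h_k\}$. We use the quantities
$$\beta_k=\frac{\gamma_k}{1+\gamma_k},\qquad \rho=\max_k\rho_k,\qquad n=\operatorname{rank}[\tilde h_1,\dots,\tilde h_K],$$
$$\kappa_k=\frac{\|\tilde h_k\|^2/\sigma_k^2}{\min_j\|\tilde h_j\|^2/\sigma_j^2},\qquad\kappa=\max_k\kappa_k .$$
We call $\kappa$ the near-far ratio.

## SDP relaxation and its dual

### The two problems

Replace $g_kg_k^H$ by a matrix $G_k\succeq0$, and put
$$T=\sum_jG_j,\qquad X_k=\frac{G_k}{\gamma_k}-\sum_{j\ne k}G_j=\frac{G_k}{\beta_k}-T .$$
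The relaxation minimizes $\operatorname{Tr}T$ subject to $h^HX_kh\ge\sigma_k^2$ on $\mathcal U_k$ for all $k$. By the S-procedure [12], it is the SDP [7,8]
$$\min_{G_k\succeq0,\ \lambda_k\ge0}\operatorname{Tr}T\quad\text{s.t.}\quad L_k:=\begin{bmatrix}X_k+\lambda_kI&X_k\tilde h_k\\ \tilde h_k^HX_k&\tilde h_k^HX_k\tilde h_k-\sigma_k^2-\lambda_k\epsilon_k^2\end{bmatrix}\succeq0\quad\forall k. \tag{$P_\epsilon$}$$
Its optimal value is $V(\epsilon)$. We call it *tight* if it is feasible and every optimal solution has $\operatorname{rank}G_k=1$ for all $k$. Every optimal solution then yields a global solution of $(P_R)$.

The dual problem is
$$\max\ \sum_k\alpha_k\sigma_k^2\quad\text{s.t.}\quad U_k:=\begin{bmatrix}Y_k&y_k\\y_k^H&\alpha_k\end{bmatrix}\succeq0,\quad\operatorname{Tr}Y_k\le\alpha_k\epsilon_k^2,\quad Z_k:=S-\frac{R_k}{\beta_k}\succeq0\quad\forall k, \tag{$D_\epsilon$}$$
where
$$R_k=Y_k+y_k\tilde h_k^H+\tilde h_ky_k^H+\alpha_k\tilde h_k\tilde h_k^H\succeq0,\qquad S=I+\sum_jR_j .$$
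Its feasible set grows with $\epsilon$ and does not depend on the noise powers. If $\alpha_k=0$, then $U_k=0$. If $\alpha_k>0$, we write
$$e_k=-y_k/\alpha_k,\qquad m_k=\tilde h_k-e_k,\qquad C_k=Y_k/\alpha_k-e_ke_k^H\succeq0,$$
so that
$$Y_k=\alpha_k(e_ke_k^H+C_k),\qquad R_k=\alpha_k(m_km_k^H+C_k). \tag{4}$$
This splitting into a mean channel and a covariance is also used in [11].

### Properties of the primal and dual problems

**Property 1** ([8], Property 2 and its proof). If $(P_\epsilon)$ is feasible, then $(P_\epsilon)$ and $(D_\epsilon)$ attain the same optimal value, and the feasible set of $(D_\epsilon)$ is compact.

**Property 2.** A tuple $\{G_k\succeq0,\lambda_k\}$ and a feasible point of $(D_\epsilon)$ form an optimal pair if and only if, for every $k$, we have $\alpha_k>0$, $\lambda_k>0$ and

- (a) $Z_kG_k=0$;
- (b) $X_k+\lambda_kI\succeq0$, $\ X_km_k=\lambda_ke_k$ and $X_kC_k=-\lambda_kC_k$;
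- (c) $\tilde h_k^He_k=\epsilon_k^2+\sigma_k^2/\lambda_k$ and $\|e_k\|^2+\operatorname{Tr}C_k=\epsilon_k^2$.

*Proof.* See Appendix 1. □

**Property 3** (the virtual uplink, cf. [1,2]). If $(P_{NR})$ is feasible, there are unique numbers $w_k>0$ such that
$$w_k\,\tilde h_k^HS_0^{-1}\tilde h_k=\beta_k\quad\forall k,\qquad S_0=I+\sum_jw_j\tilde h_j\tilde h_j^H. \tag{5}$$

*Proof.* The Lagrangian dual of $(P_{NR})$ maximizes $\sum_kw_k\sigma_k^2$ over $w\ge0$ subject to $w_k\tilde h_k\tilde h_k^H\preceq\beta_kS_0$, that is, $w_k\tilde h_k^HS_0^{-1}\tilde h_k\le\beta_k$. Its feasible set is compact by weak duality. Increasing $w_k$ only relaxes the other constraints, so a maximizer satisfies (5).

Suppose $w'$ is another solution and $t=\max_kw_k'/w_k>1$. Then $S_0'\prec tS_0$, which contradicts (5) at a maximizing index. By symmetry, $w'=w$. □

## Main results

When $(P_{NR})$ is feasible, we define its condition number as
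$$s=\max_k\frac{\|\tilde h_k\|^2}{\tilde h_k^HS_0^{-1}\tilde h_k}=\max_k\frac{w_k\|\tilde h_k\|^2}{\beta_k}>1. \tag{6}$$
It depends only on the estimates and the targets. For orthogonal estimates, $s=1+\max_k\gamma_k$.

Dividing $\tilde h_k,\epsilon_k,\sigma_k$ by $\|\tilde h_k\|$ changes neither the feasible $\{G_k\}$ nor $\rho_k,\kappa_k,n,s$. In Lemmas 1, 3 and 4, and in the proof of Theorem 1, we therefore assume that $(P_{NR})$ is feasible and $\|\tilde h_k\|=1$, so that $\epsilon_k=\rho_k$. Put $z_k=S_0^{-1}\tilde h_k$ and $b_k=\tilde h_k^Hz_k$. Then
$$\|z_k\|\ge b_k=\beta_k/w_k\ge1/s. \tag{7}$$

We begin with feasibility.

**Lemma 1.** If $s\rho<1/2$, then $(P_R)$ is feasible, and every feasible point of $(D_\epsilon)$ satisfies
$$\sum_k\alpha_k\le\frac{ns^2}{4(1-2s\rho)} .$$

*Proof.* Let $A=S_0^{-1}\preceq I$ and take $G_k=w_kz_kz_k^H$. Then $T=A(S_0-I)A=A-A^2$. This matrix has rank $n$ and eigenvalues at most $1/4$.

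We have $X_k=A^2-N_k$, where $N_k=A-z_kz_k^H/b_k$ satisfies $N_k\preceq I$ and $N_k\tilde h_k=0$. For $h=\tilde h_k+\delta$ with $\|\delta\|\le\rho$, (7) gives
$$h^HX_kh=\|z_k+A\delta\|^2-\delta^HN_k\delta\ge(\|z_k\|-\rho)^2-\rho^2\ge\frac{1-2s\rho}{s^2}>0 .$$
Hence a multiple of this rank-one design is feasible for $(P_R)$.

The design itself is feasible when every noise power is replaced by $(1-2s\rho)/s^2$. Weak duality for those noise powers, together with $\operatorname{Tr}T\le n/4$, gives the bound. □

The next lemma gives two necessary conditions for higher rank. The first is the argument of [8], in the form of [11, Fact 3]. The second involves the primal solution.

**Lemma 2.** If an optimal pair has $\operatorname{rank}G_k\ge2$, then
$$\alpha_k\operatorname{Tr}C_k\ge\gamma_k\qquad\text{and}\qquad\lambda_k\le\|T\|.$$

*Proof.* Choose a unit vector $v$ in the range of $G_k$ with $m_k^Hv=0$. Since $Z_kv=0$ and $Z_k\succeq I-R_k/\gamma_k$, we get $\gamma_k\le v^HR_kv=\alpha_kv^HC_kv$. This proves the first claim and shows that $C_k\ne0$. The second follows from Property 2(b):
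$$\lambda_k\operatorname{Tr}C_k=-\operatorname{Tr}(X_kC_k)\le\operatorname{Tr}(TC_k)\le\|T\|\operatorname{Tr}C_k.\qquad\square$$

For a dual feasible point, define
$$t=\max_k\frac{\alpha_k}{w_k},\qquad\nu=\Big\|\sum_kY_k\Big\| .$$
The next two lemmas control each of these quantities in terms of the other. They are proved in Appendices 2 and 3.

**Lemma 3.** Every feasible point of $(D_\epsilon)$ satisfies
$$t(1-2s\rho)\le1+\nu+2\sqrt{t(s-1)\nu}. \tag{8}$$

**Lemma 4.** Let $s\rho<1$, and put $\tau=s^2\max_j\sigma_j^2/(1-s^2\rho^2)$. Every optimal pair with $t\le2$ satisfies
$$\|T\|\le\tau\qquad\text{and}\qquad\sum_k\lambda_k^2Y_k\preceq2\tau^2I .$$

We can now state the main result.

**Theorem 1.** Suppose that $(P_{NR})$ is feasible and that at least one of the following holds:
$$\text{(A)}\quad\rho_k\le\frac1{3s\,n^{1/4}}\ \text{ for all }k;\qquad\qquad\text{(B)}\quad\rho_k\le\frac1{6s^{5/2}\kappa_k}\ \text{ for all }k.$$
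Then $(P_\epsilon)$ is feasible, and every optimal solution has $\operatorname{rank}G_k=1$ for all $k$.

*Proof.* In both cases $s\rho\le1/3$, so Lemma 1 gives feasibility. Feasibility forces $G_k\ne0$. By Property 1, it remains to exclude $\operatorname{rank}G_k\ge2$ in an optimal pair.

*Case (A).* Put $x=s\rho\le n^{-1/4}/3$. Lemma 1 gives
$$\nu\le\rho^2\sum_j\alpha_j\le\tfrac34nx^2,\qquad\text{so}\qquad x^2\nu\le\tfrac1{108}.$$
If $\operatorname{rank}G_k\ge2$, then Lemma 2 and (7) give $\beta_k<\gamma_k\le\alpha_k\rho^2\le ts\beta_k\rho^2$. Thus $1/t\le s/t<x^2$. Dividing (8) by $t$ yields
$$\frac13\le1-2x\le x^2+x^2\nu+2\sqrt{x^2\nu}\le\frac19+\frac1{108}+\frac2{\sqrt{108}}<0.32,$$
a contradiction.

*Case (B).* We show by continuation that every dual optimal point has $t<2$.

*Step 1: no dual optimal point has $t=2$.* By Property 2(c) and (B), every optimal pair satisfies
$$\lambda_k\ge\sigma_k^2/\rho_k\ge6s^{5/2}\max_j\sigma_j^2 .$$
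Since $s\rho\le1/6$, we have $\tau\le\frac{36}{35}s^2\max_j\sigma_j^2$. Therefore
$$\frac{\tau}{\lambda_k}\le\frac6{35\sqrt s}\quad\text{for all }k. \tag{9}$$
Suppose $t=2$. Lemma 4 and (9) give $\nu\le72/(1225s)$. With $u=1/s\in(0,1)$, inequality (8) then implies
$$1\le\frac23u^{3/2}+\frac{72}{1225}+\frac{24}{35}\sqrt{1-u}\le\frac{24}{35}\big(u+\sqrt{1-u}\big)+\frac{72}{1225}\le\frac67+\frac{72}{1225}<1,$$
where we used $u+\sqrt{1-u}\le5/4$. This is a contradiction.

*Step 2: continuation.* For $\theta\in(0,1]$, let $\mathcal D(\theta)$ be the optimal set of $(D_{\theta\epsilon})$. It is nonempty and convex, and it lies in the compact feasible set of $(D_\epsilon)$. Condition (B) also holds for $\theta\epsilon$, and $t$ is a continuous function of the dual point. By Step 1, either $t<2$ on all of $\mathcal D(\theta)$ or $t>2$ on all of it. This partitions $(0,1]$ into two sets $\Theta_<$ and $\Theta_>$.

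Both sets are closed in $(0,1]$. To see this, let $\theta_i\to\theta>0$, and choose optimal $\{G_k\}$ and an optimal dual point for each $\theta_i$. These are bounded, because $V(\theta_i\epsilon)\le V(\epsilon)$. Consider the limit of a convergent subsequence. Its primal part satisfies $h^HX_kh\ge\sigma_k^2$ on the balls of radii $\theta\epsilon_k$, its dual part is feasible for $(D_{\theta\epsilon})$, and the two objective values agree. The dual part therefore belongs to $\mathcal D(\theta)$. If all $\theta_i\in\Theta_<$, it has $t\le2$, so $\theta\in\Theta_<$. The same reasoning applies to $\Theta_>$.

On $\mathcal D(\theta)$, the value $t$ is bounded uniformly in $\theta$, and $\nu\le\theta^2\rho^2\sum_k\alpha_k\to0$ as $\theta\to0$. Hence (8), applied at radii $\theta\epsilon$, gives $t\le1+o(1)$. So $\Theta_<$ is nonempty, and connectedness gives $\Theta_<=(0,1]$.

*Step 3: rank one.* Lemma 4 now applies to every optimal pair at $\theta=1$. With (9), it gives $\|T\|\le\tau<\lambda_k$ for all $k$. Lemma 2 completes the proof. □

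**Remark 1.** Part (A) extends to ellipsoids $\delta^HB_k\delta\le\epsilon_k^2$ with $B_k\succeq I$. Such an ellipsoid lies in the ball, so feasibility is preserved. The dual trace constraint becomes $\operatorname{Tr}(B_kY_k)\le\alpha_k\epsilon_k^2$. The dual remains strictly feasible, and its feasible set is a closed subset of that of $(D_\epsilon)$. An optimal pair with $Z_kG_k=0$ therefore exists, and the proof of (A) uses no other optimality condition. We claim (B) only for balls.

Lemma 2 also enlarges the region (1) on every instance, with no reference to $s$.

**Theorem 2.** Suppose that $(P_{\bar\epsilon})$ is feasible and $\epsilon\le\bar\epsilon$. Let $\Gamma_k$ be the maximum of the concave function $\operatorname{Tr}Y_k-\|y_k\|^2/\alpha_k$, taken as $0$ at $\alpha_k=0$, over the feasible points of $(D_\epsilon)$ that satisfy
$$-\Re\{\tilde h_k^Hy_k\}\ge\alpha_k\big(\epsilon_k^2+\sigma_k^2/V(\bar\epsilon)\big). \tag{10}$$
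If $\Gamma_k<\gamma_k$, then $\operatorname{rank}G_k=1$ in every optimal solution of $(P_\epsilon)$.

Moreover, $\Gamma_k<\gamma_k$ holds under (2), and it also holds if
$$\epsilon_k^2<\frac{\gamma_k}{a_k}+\frac{\big(\epsilon_k^2+\sigma_k^2/V(\bar\epsilon)\big)^2}{\|\tilde h_k\|^2}. \tag{11}$$
Here $a_k$ is the largest value of $\alpha_k$ on the feasible set of $(D_{\bar\epsilon})$. It satisfies $a_k\le V(\bar\epsilon)/\sigma_k^2$, so the right side of (11) strictly exceeds that of (1).

*Proof.* The function being maximized equals $\alpha_k\operatorname{Tr}C_k$. If $\operatorname{rank}G_k\ge2$, Lemma 2 gives $\lambda_k\le\operatorname{Tr}T\le V(\bar\epsilon)$. By Property 2(c), the optimal dual point satisfies (10). Hence $\Gamma_k\ge\gamma_k$, again by Lemma 2.

For the remaining claims, consider a feasible point with $\alpha_k>0$. Constraint (10) implies
$$\|e_k\|\ge\big(\epsilon_k^2+\sigma_k^2/V(\bar\epsilon)\big)/\|\tilde h_k\| .$$
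Under (11), this gives $\operatorname{Tr}C_k\le\epsilon_k^2-\|e_k\|^2<\gamma_k/a_k$, so $\alpha_k\operatorname{Tr}C_k<\gamma_k$. The bound on $a_k$ is weak duality.

Under (2), we follow the zero-forcing argument of [11]. Set $e_j=0$ and $C_j=0$ when $\alpha_j=0$. Test $Z_j\succeq0$ on the unit vector that is orthogonal to the other estimates and has inner product $d_j$ with $\tilde h_j$. This gives
$$\alpha_j(d_j-\|e_j\|)^2/\gamma_j\le1+\sum_{i\ne j}\alpha_i\epsilon_i^2 .$$
Summing over $j$,
$$\sum_j\alpha_j\big[(d_j-\|e_j\|)^2/\gamma_j-(K-1)\epsilon_j^2\big]\le K .$$
Since $(d-x)^2+Kx^2\ge Kd^2/(K+1)$, condition (2) makes the $j$th bracket larger than $K(\epsilon_j^2-\|e_j\|^2)/\gamma_j\ge K\operatorname{Tr}C_j/\gamma_j$. Hence $\alpha_k\operatorname{Tr}C_k<\gamma_k$. □

## Special cases: bounded load and independent channels

In two common situations, $s$ can be bounded without solving (5).

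**Corollary 1.** In each of the following cases, $(P_{NR})$ is feasible, and Theorem 1 holds with $s$ replaced by the stated bound.

- (i) If the load $\ell=\big\|\sum_k\beta_k\tilde h_k\tilde h_k^H/\|\tilde h_k\|^2\big\|$ is less than $1$, then $s\le1/(1-\ell)$.
- (ii) If the estimates are linearly independent, then $s\le\max_k(1+\gamma_k)\|\tilde h_k\|^2/d_k^2$.

*Proof.* Normalize $\|\tilde h_k\|=1$.

(i) The choice $G_k=\beta_k\tilde h_k\tilde h_k^H$ gives $\tilde h_k^HX_k\tilde h_k\ge1-\ell>0$, so a multiple of it is nominally feasible. Since $w_k\le s\beta_k$, we have $s\le\|S_0\|\le1+s\ell$.

(ii) Zero-forcing is nominally feasible. Testing $w_k\tilde h_k\tilde h_k^H\preceq\beta_kS_0$ on the $k$th unit zero-forcing vector gives $w_kd_k^2\le\beta_k(1+w_kd_k^2)$. Thus $w_k\le\gamma_k/d_k^2$. □

For example, let $M=16$ and $K=4096$, let the channel directions form a tight frame, and let all targets be equal, with $\ell=K\beta_k/M=1/2$. Part (A) certifies every common relative radius up to $1/12$, for all noise powers. Condition (1) needs a radius below $1/64$, and (2) does not apply.

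## Counterexamples

Solutions of higher rank have been observed numerically for ellipsoids in [8] and, occasionally, for balls in [11, Table 1]. We now construct exact examples with balls that match the bounds above.

Users are numbered from $0$, with $\tilde h_0=u_1$ and $\tilde h_k=u_k$ for $k\ge1$. We construct *diagonal pairs*, in which all $G_k$ and $C_k$ are diagonal, $e_k=x_k\tilde h_k$ with $\epsilon_k^2<x_k\le\epsilon_k$, and $\operatorname{Tr}C_k=\epsilon_k^2-x_k^2$. We define the noise powers by
$$\sigma_k^2=\lambda_k(x_k-\epsilon_k^2), \tag{12}$$
so Property 2(c) holds. Property 2(b) becomes
$$\tilde h_k^HX_k\tilde h_k=\frac{\lambda_kx_k}{1-x_k},\qquad(X_k)_{jj}\ge-\lambda_k\ \text{ for all }j,\text{ with equality if }(C_k)_{jj}>0. \tag{13}$$

**Lemma 5.** Suppose an optimal diagonal pair has $\ker Z_0=\operatorname{span}\{u_1,u_2\}$ and $\ker Z_k=\operatorname{span}\{u_k\}$ for $k\ge1$. Suppose also that $(C_0)_{22}>0$, $(G_0)_{22}>0$ and $\gamma_0\gamma_2\ne1$. Then user $0$ has a rank-two matrix in every optimal solution of $(P_\epsilon)$.

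*Proof.* Let $\{G_k',\lambda_k'\}$ be optimal, and apply Property 2 with the same dual point. Part (c) gives $\lambda_k'=\lambda_k$. Part (a) shows that $G_k'=p_kJ_k$ for $k\ge1$, and that $G_0'$ is supported on the first two coordinates. Part (b) gives
$$X_0'u_1=X_0u_1,\qquad X_0'u_2=X_0u_2,\qquad X_2'u_2=X_2u_2 .$$
The first equation shows that $G_0'$ is diagonal with $(G_0')_{11}>0$. The other two give
$$(G_0')_{22}/\gamma_0-p_2=(X_0)_{22},\qquad p_2/\gamma_2-(G_0')_{22}=(X_2)_{22}.$$
This system is nonsingular, so $(G_0')_{22}=(G_0)_{22}>0$. □

Since $(P_R)$ attains its minimum whenever it is feasible, its value in this situation is strictly larger than $V(\epsilon)$.

**Theorem 3.** Let $0<\gamma\le1/2$ and $0<\rho\le1/3$, and let $n\ge2+4/(\gamma\rho^4)$ be an integer. There is an instance with $M=n$ antennas, $K=n+1$ users, all targets equal to $\gamma$, all relative radii equal to $\rho$, and
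$$s=\frac{1+\gamma}{1-\gamma},\qquad\kappa\le\frac3{\gamma\rho},$$
for which $(P_\epsilon)$ is feasible and every optimal solution contains a matrix of rank two.

*Proof.* Put $\beta=\gamma/(1+\gamma)$ and $r=\gamma/(1-\gamma)$, so that $\beta(1+2r)=r$. Equation (5) is solved by $w_0=w_1=r$ and $w_k=\gamma$ for $k\ge2$. This gives the stated value of $s$.

Let $\phi(x)=(\rho^2-x^2)/(1-x)^2$. We have $\phi(\rho)=0$ and $(n-2)\gamma\,\phi(2\rho/3)^2\ge4\cdot25/81>1$. Hence there is an $x\in(2\rho/3,\rho)$ for which $\phi=\phi(x)\in(0,1)$ satisfies
$$1+(n-2)\gamma\phi=1/\phi. \tag{14}$$
Put $c=\rho^2-x^2$ and $\xi=x/(1-x)\le1/2$. Below, $j$ ranges over $3,\dots,n$.

*Dual point.* Take
$$x_0=x_j=x,\qquad x_1=x_2=\rho,\qquad C_0=cJ_2,\qquad C_j=cJ_1,\qquad C_1=C_2=0 .$$
Choose the $\alpha_k>0$ in (4) so that
$$R_0=\frac r\phi J_1+rJ_2,\qquad R_1=\frac r\phi J_1,\qquad R_2=rJ_2,\qquad R_j=\gamma J_j+\gamma\phi J_1 .$$
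By (14), $\beta S=\operatorname{diag}(r/\phi,r,\gamma,\dots,\gamma)$. Since $\gamma\phi<r/\phi$, all $Z_k$ are positive semidefinite and have the kernels required in Lemma 5.

*Primal point.* Take the positive semidefinite matrices
$$G_0=\beta\Big(1+\frac\xi2\Big)J_1+\frac\beta2J_2,\quad G_1=\Big(1-\beta-\frac{\beta\xi}2\Big)J_1,\quad G_2=\Big(1-\frac\beta2\Big)J_2,\quad G_j=\gamma\xi J_j .$$
Then $Z_kG_k=0$ and $T=\operatorname{diag}(1,1,\gamma\xi,\dots,\gamma\xi)$, with $\gamma\xi\le1/4$. In particular, $X_k\succeq-I$ for all $k$. We check (13):

- $X_0=\operatorname{diag}(\xi/2,-1/2,-\gamma\xi,\dots,-\gamma\xi)$, so (13) holds with $\lambda_0=1/2$.
- $(X_j)_{jj}=\xi$ and $(X_j)_{11}=-1$, so (13) holds with $\lambda_j=1$.
- $(X_1)_{11}=1/\gamma-1-\xi/2\ge3/4$ and $(X_2)_{22}=1/\gamma-1/2\ge3/2$. For $k=1,2$, (13) therefore holds with $\lambda_k=(X_k)_{kk}(1-\rho)/\rho>1$.

By Property 2 the pair is optimal, and Lemma 5 applies.

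*Near-far ratio.* By (12), we have $\sigma_0^2=(x-\rho^2)/2$ and $\sigma_j^2=x-\rho^2\le2/9$. For $k=1,2$, we have $\sigma_k^2=(1-\rho)^2(X_k)_{kk}\ge1/3$. Thus
$$\kappa=\frac{\sigma_2^2}{\sigma_0^2}\le\frac{2(1-\rho)^2}{\gamma\rho\,(2/3-\rho)}\le\frac3{\gamma\rho}.\qquad\square$$

Equation (14) explains the exponent $1/4$. The errors of $n-2$ users align with antenna 1 and raise its dual price to order $n\rho^2$. Once this price reaches order $\rho^{-2}$, user $0$ gains by sending a second beam on antenna 2.

For $\bar s>1$, an integer $\bar n\ge3$ and $\bar\kappa\ge1$, consider all nominally feasible instances with $s\le\bar s$, $n\le\bar n$ and $\kappa\le\bar\kappa$. Let $\rho^*$ be the supremum of the numbers $\bar\rho$ such that $(P_\epsilon)$ is tight for all of these instances with $\rho\le\bar\rho$.

**Corollary 2.** With $\gamma=\min\{1/2,(\bar s-1)/(\bar s+1)\}$,
$$\max\Big\{\frac1{3\bar s\,\bar n^{1/4}},\ \frac1{6\bar s^{5/2}\bar\kappa}\Big\}\le\rho^*\le3\max\Big\{\Big(\frac4{\gamma(\bar n-2)}\Big)^{1/4},\ \frac3{\gamma\bar\kappa}\Big\}.$$
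Hence $\rho^*=\Theta(\max\{\bar n^{-1/4},\bar\kappa^{-1}\})$, with constants depending only on $\bar s$.

*Proof.* The lower bound is Theorem 1. If the maximum on the right is at most $1/3$, apply Theorem 3 with $\rho$ equal to it and $n=\bar n$. Otherwise use $\rho^*\le1$, which holds because $\rho_k=1$ puts the zero channel in $\mathcal U_k$. □

Finally, we show that (1) cannot be improved merely by enlarging its constant.

**Theorem 4.** For all $\gamma>0$ and $\eta>0$, there is an instance with $M=2$, $K=3$ and $\gamma_0=\gamma$ such that $(P_\epsilon)$ is feasible,
$$\epsilon_k^2<(1+\eta)\gamma_k\sigma_k^2/V(\epsilon)\quad\text{for all }k,$$
and every optimal solution has $\operatorname{rank}G_0=2$.

*Proof.* Fix $\theta\in(0,1)$ and a small $\epsilon_0\in(0,\theta)$. Put
$$x_0=x=\theta\epsilon_0,\qquad c=\epsilon_0^2-x^2,\qquad\phi=\frac{c}{(1-x)^2}<1,\qquad C_0=cJ_2,\qquad\alpha_0=\frac{\gamma(1+\theta)}c .$$
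For $k=1,2$, take $x_k=\epsilon_k$, to be fixed later, and $C_k=0$. Choose $\alpha_1,\alpha_2$ so that $R_1=((1+\theta)/\phi-1)J_1$ and $R_2=\theta J_2$. Then
$$S=(1+\gamma)(1+\theta)\operatorname{diag}(1/\phi,1),\qquad Z_0=0 .$$
Define the other two targets by $\beta_k=(R_k)_{kk}/S_{kk}$. Then $Z_k\succeq0$ with kernel $\operatorname{span}\{u_k\}$. Also $1-\beta_0-\beta_k=1/S_{kk}>0$, so $\gamma_0\gamma_2<1$.

Set
$$T=\operatorname{diag}(\alpha_0x,2),\qquad X_0=\operatorname{diag}\Big(\frac x{1-x},-1\Big),\qquad\lambda_0=1,$$
and let $G_0=\beta_0(T+X_0)\succ0$ and $G_k=(T-G_0)_{kk}J_k$. For $k=1,2$,
$$\beta_kS_{kk}(X_k)_{kk}=T_{kk}-(R_0)_{kk}(X_0)_{kk}.$$
The right side equals $\alpha_0x^2$ for $k=1$ and $2+\alpha_0c$ for $k=2$. Hence $(X_k)_{kk}>0$, and so $G_k\succeq0$.

For small $\epsilon_1,\epsilon_2$, condition (13) holds with $\lambda_k=(X_k)_{kk}(1-\epsilon_k)/\epsilon_k$. The pair is then optimal, Lemma 5 applies, and $V(\epsilon)=\alpha_0x+2$. By (12),
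$$\frac{\epsilon_0^2V(\epsilon)}{\gamma\sigma_0^2}=\frac{\theta/(1-\theta)+2\epsilon_0/\gamma}{\theta-\epsilon_0}\longrightarrow\frac1{1-\theta}\qquad(\epsilon_0\to0).$$
Choose $\theta$, and then $\epsilon_0$, so that this ratio is below $1+\eta$. For $k=1,2$, we have $\sigma_k^2=(1-\epsilon_k)^2(X_k)_{kk}$, so the corresponding ratios tend to $0$ with $\epsilon_k$. □

## Conclusions

For nominally feasible systems with bounded condition number, the relaxation is tight up to a relative error radius of order $\max\{n^{-1/4},\kappa^{-1}\}$, and no larger order holds for the whole class. Conditions (1) and (2) stop at $K^{-1/2}$. This answers the question raised in [8]: the constant in (1) is optimal, but the region of tightness can be larger by a factor that grows polynomially with $K$. We have not determined the optimal dependence on $s$, or whether Theorem 1 remains true when some users satisfy only (A) and the others only (B).

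## Appendices

### Appendix 1: proof of Property 2

For feasible primal and dual points, the duality gap is a sum of nonnegative terms:
$$\operatorname{Tr}T-\sum_k\alpha_k\sigma_k^2=\sum_k\Big[\operatorname{Tr}(Z_kG_k)+\operatorname{Tr}(L_kU_k)+\lambda_k(\alpha_k\epsilon_k^2-\operatorname{Tr}Y_k)\Big].$$
At an optimal pair, all terms vanish by Property 1. This gives (a). If $\alpha_k=0$, then $Z_k=S\succ0$ and $G_k=0$, which is infeasible. So $\alpha_k>0$.

Let $v_k=\begin{bmatrix}-e_k\\1\end{bmatrix}$. Since $U_k/\alpha_k=v_kv_k^H+\operatorname{diag}(C_k,0)$, we obtain $L_kv_k=0$ and $(X_k+\lambda_kI)C_k=0$. The two block rows of $L_kv_k=0$ give
$$X_km_k=\lambda_ke_k,\qquad\lambda_k\tilde h_k^He_k=\sigma_k^2+\lambda_k\epsilon_k^2 .$$
Hence $\lambda_k>0$, and therefore $\operatorname{Tr}Y_k=\alpha_k\epsilon_k^2$. Together with $L_k\succeq0$, this proves (b) and (c).

Conversely, (b) and (c) imply $L_k=[I\ \ e_k]^H(X_k+\lambda_kI)[I\ \ e_k]\succeq0$. The primal point is thus feasible, and (a)–(c) make the gap zero. □

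### Appendix 2: proof of Lemma 3

Choose $k$ with $\alpha_k=tw_k$. Write $z=z_k$, $b=b_k=z^HS_0z$ and $\zeta=\|z\|$. Put
$$p_j=\sqrt{\alpha_j}\,|\tilde h_j^Hz|,\qquad q_j=\sqrt{z^HY_jz}.$$
From $U_j\succeq0$ we have $|y_j^Hz|\le\sqrt{\alpha_j}\,q_j$, and so
$$(p_j-q_j)^2\le z^HR_jz\le(p_j+q_j)^2 .$$
Since $p_k=\sqrt{\alpha_k}\,b$, $q_k\le\sqrt{\alpha_k}\,\rho\zeta$ and $\alpha_kb=t\beta_k$,
$$z^HR_kz\ge p_k^2-2p_kq_k\ge t\beta_k(b-2\rho\zeta).$$
We also have
$$\sum_jp_j^2\le t\,z^H(S_0-I)z=t(b-\zeta^2),\qquad\sum_jq_j^2\le\nu\zeta^2 .$$
Thus $z^HZ_kz\ge0$ and the Cauchy–Schwarz inequality give
$$t(b-2\rho\zeta)\le\zeta^2+t(b-\zeta^2)+\nu\zeta^2+2\zeta\sqrt{t\nu(b-\zeta^2)} .$$
Cancelling $tb$ and dividing by $\zeta^2$,
$$t(1-2\rho/\zeta)\le1+\nu+2\sqrt{t\nu(b/\zeta^2-1)} .$$
By (7), $1/\zeta\le s$ and $b/\zeta^2\le1/b\le s$. This proves (8). □

### Appendix 3: proof of Lemma 4

Put $\hat G_k=S^{1/2}G_kS^{1/2}$, $\hat R_k=S^{-1/2}R_kS^{-1/2}$ and $\omega=\max_k\|\hat G_k\|/\beta_k$. We bound both quantities in the lemma in terms of $\omega$, and then show that $\omega\le4\tau$.

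*The transmit covariance.* Property 2(a) reads
$$R_kG_k=\beta_kSG_k, \tag{15}$$
or $\hat R_k\hat G_k=\beta_k\hat G_k$. So the range of $\hat G_k$ lies in the $\beta_k$-eigenspace of $\hat R_k\succeq0$. If $\Pi_k$ is the projector onto this eigenspace, then $\hat G_k\preceq\omega\beta_k\Pi_k\preceq\omega\hat R_k$. Summing over $k$ and using $\sum_kR_k=S-I$ gives
$$T\preceq\omega(S^{-1}-S^{-2})\preceq\frac\omega4I. \tag{16}$$

*The errors.* By (4) and Property 2(b), $X_kR_kX_k=\lambda_k^2Y_k$. Expanding $X_k=G_k/\beta_k-T$ and using (15),
$$X_kR_kX_k=G_kSG_k/\beta_k-G_kST-TSG_k+TR_kT .$$
Also $G_kSG_k\preceq\omega\beta_kG_k$, because $\hat G_k^2\preceq\omega\beta_k\hat G_k$. Summing over $k$ and using $S\succeq I$,
$$\sum_k\lambda_k^2Y_k=\sum_k\frac{G_kSG_k}{\beta_k}-T(S+I)T\preceq\omega T-2T^2\preceq\frac{\omega^2}8I. \tag{17}$$

*The bound on $\omega$.* Let $k$ attain the maximum that defines $\omega$. Property 2 gives
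$$\operatorname{Tr}(R_kX_k)=\alpha_k\lambda_k(m_k^He_k-\operatorname{Tr}C_k)=\alpha_k\sigma_k^2 .$$
With (15), this yields
$$\omega\beta_k\le\operatorname{Tr}(SG_k)=\operatorname{Tr}(R_kG_k)/\beta_k=\alpha_k\sigma_k^2+\operatorname{Tr}(R_kT). \tag{18}$$

Put $p=m_k^HS^{-1}m_k$, $q=\beta_k/\alpha_k$ and $q_0=1/(2s)\le1/2$. From $\alpha_km_km_k^H\preceq\beta_kS$ we get $p\le q$. From $t\le2$ and (7) we get $q\ge q_0$.

Property 2(c) gives $\tilde h_k^He_k>\|e_k\|^2$. Hence $\|m_k\|\le1$, and so $\|S^{-1}m_k\|\ge p$. By (4) and (16),
$$\operatorname{Tr}(R_kT)\le\omega\alpha_k\big(p-p^2+\rho^2/4\big).$$
Inserting this in (18) gives
$$\omega\big(q-p+p^2-\rho^2/4\big)\le\sigma_k^2 .$$

If $p\ge q_0$, then $q-p+p^2\ge q_0^2$. If $p<q_0$, the same bound follows from
$$q-p+p^2-q_0^2\ge(q_0-p)(1-q_0-p)\ge0 .$$
Therefore $\omega\le4s^2\sigma_k^2/(1-s^2\rho^2)\le4\tau$. The lemma now follows from (16) and (17). □
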